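# Spectral Embedding of Regularized Graphs under Permutation-Invariant Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularization is believed to make spectral embedding robust to noise, but sharp results of this kind are limited to block models. We consider an arbitrary graph of bounded degree, to which other arbitrary graphs are added after a random relabelling of their nodes, and we prove a sharp matrix inequality for this model. For graphs of large girth, we show that the superposition creates no new dimension in the regularized embedding, and destroys none once the regularization exceeds an explicit critical value. For locally homogeneous graphs, with any number of short cycles, we obtain the exact leading eigenvalues, the noise threshold of each eigenvector and its overlap with the noisy embedding. The inequality also shows that random free products preserve the strong convergence of group actions without fixed points. Friedman's second eigenvalue theorem is the special case of perfect matchings.

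## 1 Introduction

The spectral embedding of a graph with adjacency matrix $A$ and degree matrix $D$ consists of the leading solutions of $Ax=\lambda Dx$. On sparse graphs, these vectors tend to concentrate on small dangling sets (Zhang & Rohe, 2018). The usual remedy is to add a constant $\tau>0$ to each degree (Qin & Rohe, 2013), or $\tau/n$ to each entry of $A$ (Amini et al., 2013). If the embedding is centered, both remedies lead to the successive maxima of
$$\frac{x^TAx}{x^T(D+\tau I)x},\qquad\text{with } 1^Tx=0. \tag{1}$$
We call the solutions *regularized eigenvalues* and *eigenvectors*. These eigenvalues interlace those of either uncentered problem. On a regular graph, centering just removes the constant eigenvector.

De Lara & Bonald (2020) computed the regularized embedding of a union of cliques, and observed on real graphs that regularization protects the embedding against noise. The stochastic block model is now well understood. The regularized Laplacian is linked to the Bethe Hessian (Saade et al., 2014; Dall'Amico et al., 2020), which counts and weakly recovers the blocks down to the Kesten–Stigum threshold (Stephan & Zhu, 2025; Dong & McKenzie, 2026). A small fraction of corrupted edges can also be tolerated (Mohanty et al., 2024). In all these results, the signal is itself a random block model. For a general signal one has concentration bounds (Le et al., 2017), which do not locate thresholds at bounded degree.

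In this paper, we start from $m\ge2$ deterministic graphs $G_1,\dots,G_m$ on $n$ nodes, called *layers*. We relabel their nodes by independent uniform permutations and observe the superposition $G$, with adjacency matrix
$$A=A_1+\dots+A_m.$$
One may think of $G_1$ as the signal and of the other layers as noise. The noise may have more edges than the signal. Permutation-invariant edges were proposed by Makarychev et al. (2014) as a model of real networks.

Our main result (Theorem 1) is the following. Suppose that the degrees are bounded, and that each matrix $\omega_\ell I-A_\ell$ is positive definite, with an inverse whose diagonal entries are at most $g$. Then, on centered vectors and with high probability,
$$A\preceq\Big(\omega_1+\dots+\omega_m-\frac{m-1}{g}+o(1)\Big)I.$$
No other assumption is made on the layers, and the gain $(m-1)/g$ over Weyl's inequality is optimal. We use this to show that a critical amount of regularization preserves the embedding (Theorem 2), to compute the exact phase transition of homogeneous graphs (Theorem 3), and to prove strong convergence for free products (Theorem 4).

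The closest results come from random matrix theory. If the permutations are replaced by Haar unitary matrices, the extreme eigenvalues and the outliers are given by free probability (Collins & Male, 2014; Belinschi et al., 2017). For permutations, the bulk of the spectrum is known (Au et al., 2021), and Marcus et al. (2018) showed that *some* permutation achieves the free bound. Sharp bounds for *typical* permutations are known for models built from random permutations and finitely many parameters (Friedman, 2008; Bordenave & Collins, 2019; Chen et al., 2024; Bowen, 2026). To our knowledge, none was known in the presence of a general deterministic graph on $n$ nodes, even for the addition of one random matching, whose mixing time was found by Hermon et al. (2022).

Our proof reveals the permutations one node at a time and updates an inverse matrix, in the spirit of Batson et al. (2012). Correlations are kept small by pinning a few coordinates, as in Montanari (2008). Large coordinates are treated separately, as in Friedman et al. (1989).

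Section 2 proves the main inequality. Section 3 applies it to the regularized embedding, and Section 4 to graphs with short cycles. Section 5 gives examples and Section 6 concludes.

## 2 Aggregation of Layers

The number $m$ is fixed and $n\to\infty$. We write *whp* for "with probability tending to 1". A matrix or vector *of layer $\ell$* is a deterministic one, relabelled by the permutation of that layer. We keep the same symbol after relabelling.

In this section, a vector has an entry $x_v\in\mathbb R^q$ at each node and a matrix has $q\times q$ blocks, for a fixed $q$. Only Theorem 4 uses $q>1$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $Q$ for the orthogonal projection on centered vectors.

A symmetric matrix $K$ is *admissible* if $x^TKx\ge|x_v|^2$ for all $x$ and $v$. Equivalently, $K\succ0$ and $(K^{-1})_{vv}\preceq I$ for all $v$. For a symmetric matrix $C$, define
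$$\mathcal E_C(x)=\sup_w\,(2w^Tx-w^TCw).$$
If $C\succeq0$, this equals $y^TCy$ when $x=Cy$, and $+\infty$ outside the range of $C$. The first lemma describes the effect of merging two coordinates.

**Lemma 1.** *Let $C\succeq0$ and $\eta\in(0,1)$. Let $a,b$ be matrices with $q$ columns such that $\|a^TCa\|\le1-\eta$ and $\|b^TCb\|\le1-\eta$. Set $\alpha=Ca$, $\beta=Cb$, $\gamma=\|a^TCb\|$ and*
$$C'=C+\alpha\beta^T+\beta\alpha^T+\frac{3\gamma}{\eta}(\alpha\alpha^T+\beta\beta^T). \tag{2}$$
*Then $C'\succeq0$, and $\mathcal E_{C'}(x)\le\mathcal E_C(x)-|z|^2$ whenever $a^Tx=b^Tx=z$.*

*Proof.* We may assume that $x=Cy$. Fix $w$, and let $z_a=\alpha^Tw$, $z_b=\beta^Tw$, $e=z-z_a-z_b$ and $s=\gamma/(1+\gamma)$. The matrix $[a\ b]^TC[a\ b]$ has norm at most $1+\gamma$, so
$$\mathcal E_C(x)-2w^Tx+w^TCw=(y-w)^TC(y-w)\ge(1-s)\big(|z-z_a|^2+|z-z_b|^2\big).$$
Expanding the squares gives
$$|z-z_a|^2+|z-z_b|^2+2z_a^Tz_b=|z|^2+|e|^2.$$
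By Cauchy–Schwarz, $\gamma\le1-\eta$, hence $s\le1/(2+\eta)$. Since $z-z_a=e+z_b$ and $z-z_b=e+z_a$,
$$s\big(|z-z_a|^2+|z-z_b|^2\big)\le s(2+\eta)|e|^2+s\Big(1+\frac2\eta\Big)\big(|z_a|^2+|z_b|^2\big)\le|e|^2+\frac{3\gamma}\eta\big(|z_a|^2+|z_b|^2\big).$$
Together, these relations yield $\mathcal E_C(x)-2w^Tx+w^TC'w\ge|z|^2$, which is the claimed inequality. The case $x=0$ shows that $C'\succeq0$. ∎

We first prove the main inequality after deleting a few nodes. This version needs no sparsity.

**Proposition 1.** *Let $K_\ell$ be an admissible matrix of layer $\ell$, for each $\ell$, and let $\eta=n^{-1/12}$. There is a random set $B$ of nodes, with $\mathbb E|B|=O(\eta n)$, such that every $x$ vanishing on $B$ satisfies*
$$x^T(K_1+\dots+K_m)x\ge(1-3\eta)^{m-1}\Big((m-1)\,x^TQx+\max_v|x_v|^2\Big).$$
*The implicit constant depends only on $m$ and $q$.*

*Proof.* We may assume that $n$ is large. First take $m=2$. Consider $2n$ nodes: a left copy carrying $K_1$ and a right copy carrying $K_2$. The relabelling amounts to a uniform matching between the copies. A vector $x$ defines a vector $\hat x$ that takes equal values on matched nodes. We start from
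$$C=(1-3\eta)\,\mathrm{diag}(K_1^{-1},K_2^{-1}),\qquad \mathcal E_C(\hat x)=\frac{x^T(K_1+K_2)x}{1-3\eta}.$$
We reveal the matching one pair at a time and update $C$ by two operations.

*Pinning.* To pin a node $p$ is to replace $C$ by the Schur complement $C-C_{\cdot p}C_{pp}^+C_{p\cdot}$, that is, to minimize $w^TCw$ over $w_p$. This decreases $C$, sets row $p$ to zero, and leaves $\mathcal E_C(\hat x)$ unchanged if $\hat x_p=0$.

Before each step, and after the last one, we pin the nodes with $\|C_{pp}\|>1-2\eta$ (first kind). We then pin nodes with $|C_{p\cdot}|^2>1/\eta$ (second kind), one at a time, until none is left. Each pinning of the second kind lowers $\operatorname{tr}C$ by at least $1/\eta$, because $C_{pp}\preceq I$.

*Merging.* Let $U,V$ be the sets of unmatched nodes in the two copies, each of size $r$. We stop when $r=\lceil\eta n\rceil$. Otherwise, we match independent uniform nodes $u\in U$ and $v\in V$, and apply (2) with
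$$a=\sqrt{\tfrac r{r-1}}\Big(1_{\{u\}}-\frac{1_U}r\Big)\otimes I_q,\qquad b=\sqrt{\tfrac r{r-1}}\Big(1_{\{v\}}-\frac{1_V}r\Big)\otimes I_q.$$
Let $\delta=1/(\eta^2n)$. The average of any row of $C$ over $U$ has norm at most $\sqrt\delta$. Hence
$$\|a^TCa\|\le\tfrac r{r-1}\big(1-2\eta+3\sqrt\delta\big)\le1-\eta.$$
The same holds for $b$, so Lemma 1 applies. Under both operations, a zero row remains zero.

*The inequality.* Let $B$ consist of the nodes with a pinned copy and the nodes still unmatched when we stop. Let $x$ vanish on $B$. At each step, $a^T\hat x=b^T\hat x$. Writing $\bar x_U$ for the mean of $\hat x$ on $U$, we have
$$|a^T\hat x|^2=|\hat x_u|^2+(r-1)|\bar x_{U\setminus\{u\}}|^2-r|\bar x_U|^2.$$
These terms sum to $x^TQx$. By Lemma 1, $\mathcal E_C(\hat x)$ decreases by at least this amount during the process. At the end it is still at least $\max_v|x_v|^2$, since $C_{pp}\preceq I$ for all $p$. This proves the inequality.

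*The size of $B$.* Condition on the past. The matrices $\alpha$ and $\beta$ depend only on $u$ and on $v$ respectively, and have mean zero. The bound on the rows of $C$ gives $\mathbb E|\alpha_p|^2\le\delta$ and $|\alpha|^2\le8/\eta$, and likewise for $\beta$. Since $b^TCa=b^T\alpha$,
$$\mathbb E[\gamma^2\mid u]\le\frac{|\alpha|^2}{r-1}\le8\delta,$$
and likewise given $v$. Thus the increment of $C_{pp}$ in (2) has two parts: a martingale increment with second moment at most $4\delta^2$, and a term whose norm has mean at most $18\delta^{3/2}/\eta$.

Let $Z_p$ be the largest norm of a partial sum of these increments. By Doob's inequality,
$$\mathbb EZ_p\le4\delta\sqrt n+18n\delta^{3/2}/\eta\le22\eta^2.$$
A pinning of the first kind at $p$ requires $Z_p>\eta$, so there are at most $44\eta n$ of them on average. Since the trace remains non-negative, there are at most $\eta q(2n+\sum_pZ_p)$ pinnings of the second kind. Hence $\mathbb E|B|=O(\eta n)$.

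*More layers.* Suppose the result holds for $j$ layers. Then $(1-3\eta)^{1-j}(K_1+\dots+K_j)-(j-1)Q$ is admissible on the complement of $B$. Extend this restriction by the identity on $B$, condition on it, and apply the case of two layers to it and $K_{j+1}$. ∎

To dispense with $B$, we use the fact that the layers overlap little on small sets. For $U\subset V$, let $c_\ell(U,V)$ be the number of connected components of the induced graph $G_\ell[V]$ that meet $U$.

**Lemma 2.** *Assume that the degrees are bounded. For every $\varepsilon>0$, there is $\nu>0$ such that whp, for all $U\subset V$ with $|V|\le\nu n$,*
$$\sum_\ell c_\ell(U,V)\ge(m-1)|U|-\varepsilon|V|.$$

*Proof.* Fix values $s=|V|$, $k=|U|\ge1$ and $c_1,\dots,c_m\le k$ that violate the inequality. In layer $\ell$, before relabelling, $U$ lies in a union of $c_\ell$ connected sets of total size at most $s$. By choosing a root in each set and exploring from the roots, we see that there are at most
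$$\binom n{c_\ell}e^{O(s)}\le(n/k)^{c_\ell}e^{O(s)}$$
possibilities for $U$ in that layer. Any $m$ given sets of size $k$ coincide after relabelling with probability $\binom nk^{1-m}\le(k/n)^{(m-1)k}$.

Summing over $k$ and the $c_\ell$, a violation with $|V|=s$ has probability at most $(c\,(s/n)^\varepsilon)^s$ for some constant $c$. If $c\nu^\varepsilon<1/2$, the sum over $s\le\nu n$ tends to 0 by dominated convergence. ∎

A sequence of matrices is *sparse* if its entries and its number of non-zero entries per row and column are bounded. It is *flat* if its entries are $O(1/n)$. It is *almost sparse* if, for every $\varepsilon>0$, it is within $\varepsilon$ in operator norm of a sparse sequence plus a flat one. This class is closed under sums and products, and therefore under continuous functions of symmetric matrices.

**Theorem 1.** *For each $\ell$, let $K_\ell\succ0$ be an almost sparse matrix of layer $\ell$ with $\max_v\|(K_\ell^{-1})_{vv}\|\le1+o(1)$. Then for every $\varepsilon>0$, whp,*
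$$K_1+\dots+K_m\succeq(m-1)Q-\varepsilon I.$$

*Proof.* Replace $K_\ell$ by an approximation plus a small multiple of $I$. We may then assume that it is admissible and equal to a symmetric sparse matrix $S_\ell$ plus a flat one. The matrix $H=\sum_\ell K_\ell-(m-1)Q$ is the sum of $S=\sum_\ell S_\ell-(m-1)I$ and a flat matrix.

Fix a large $M$. Apply Lemma 2, with parameter $M^{-3}$, to the graphs of non-zero blocks of the $S_\ell$. We may take $\nu\le M^{-2}$.

Let $x$ be any unit vector. For $\xi\in[0,1]$ and $j\ge1$, set $h_j=M^{j-1+\xi}/\sqrt{\nu n}$. Partition the nodes into the classes
$$V_0=\{v:|x_v|<h_1\},\qquad V_j=\{v:h_j\le|x_v|<h_{j+1}\},$$
and let $x^j$ be the restriction of $x$ to $V_j$. If $\xi$ is uniform, two nodes with $|x_u|\ge|x_v|>0$ fall in different classes with probability at most $\log(|x_u|/|x_v|)/\log M$. Moreover, $|x_u||x_v|\log(|x_u|/|x_v|)\le|x_u|^2$. So for some $\xi$, the terms of $x^TSx$ between different classes total $O(1/\log M)$.

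At most $\nu n$ nodes lie outside $V_0$, so they contribute $O(\sqrt\nu)$ to the flat part. Therefore
$$x^THx\ge(x^0)^THx^0+\sum_{j\ge1}(x^j)^TSx^j-O(1/\log M).$$
The restriction of $x^0$ to the set $B$ of Proposition 1 has squared norm at most $M^2|B|/(\nu n)$. So whp the first term is at least $-o(1)$, uniformly in $x$.

For $j\ge1$, split $V_j$ into its components $W$ in layer $\ell$ and apply admissibility to each:
$$(x^j)^TS_\ell x^j\ge\sum_W\max_{v\in W}|x_v|^2-O(\nu)|x^j|^2.$$
Let $U_s=\{v\in V_j:|x_v|^2>s\}$. By Lemma 2, the sum of these maxima over all layers is
$$\int_0^{h_{j+1}^2}\sum_\ell c_\ell(U_s,V_j)\,ds\ge(m-1)|x^j|^2-M^{-3}|V_j|h_{j+1}^2\ge\Big(m-1-\frac1M\Big)|x^j|^2.$$
Thus $(x^j)^TSx^j\ge-O(1/M)|x^j|^2$. The result follows by taking $M$ large. ∎

Theorem 1 extends to noise with a block structure. Suppose that the permutations are uniform within a fixed number of blocks of linear size. The result then holds with $Q$ the projection on vectors that are centered on each block. To see this, run the merging process on one block after another, and note that the probability in Lemma 2 changes only by a factor $e^{O(k)}$.

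## 3 Regularization of Noisy Graphs

From now on, $q=1$ and the degrees are bounded. Let $t=1/\sqrt{1+\tau}$. To any graph we associate the matrix
$$K=I+\frac1\tau\Big(D-\frac At\Big), \tag{3}$$
which is a multiple of the Bethe Hessian. The quotient (1) exceeds $t$ exactly when $x^TKx<0$.

Two facts connect regularization with Theorem 1. First, $K-I$ is additive over the edges. If $K_\ell$ is the matrix (3) of layer $\ell$, that of $G$ is
$$K=K_1+\dots+K_m-(m-1)I. \tag{4}$$
Second, on a finite tree, direct multiplication shows that $(K^{-1})_{uv}=t^{\operatorname{dist}(u,v)}$. So the matrix of every tree is admissible, whatever its degrees.

Theorem 1 will bound the number of eigenvalues above $t$. For the converse, we transport eigenvectors from one layer to the superposition by summing over non-backtracking paths, as in Bordenave et al. (2018).

Let $F_\ell$ be a sparse symmetric matrix of layer $\ell$ with zero diagonal, and set $\kappa_\ell=|F_\ell|^2/n$. Let $x$ be a centered unit vector of layer $\ell_0$ that is *spread*, meaning that $\max_v|x_v|\to0$. A *word* of length $j\ge0$ is a sequence $\sigma=(\ell_0,\ell_1,\dots,\ell_j)$ whose consecutive letters differ. We write
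$$x_\sigma=F_{\ell_j}\cdots F_{\ell_1}x,\qquad\kappa_\sigma=\kappa_{\ell_1}\cdots\kappa_{\ell_j}.$$

**Lemma 3.** *The following limits hold in probability.*

*(a) If $w$ is a vector of layer $\ell$ with bounded norm, then $w^Tx_\sigma\to0$ unless $\sigma=(\ell)$.*

*(b) If $M$ is a sparse symmetric matrix of layer $\ell$ and neither $\sigma$ nor $\sigma'$ ends with $\ell$, then*
$$x_{\sigma'}^TMx_\sigma-1_{\{\sigma=\sigma'\}}\,\kappa_\sigma\frac{\operatorname{tr}M}n\to0.$$

*Proof.* Both inner products have the form $\Phi=w^TWx$, where $W$ is a product of sparse matrices, and $w=x$ in case (b).

Transposing two nodes in one layer changes $\Phi$ by at most $O(\max_v|x_v|)$ times the sum of $|w_v|$ over a bounded neighborhood of these nodes. The squares of these changes, summed over all pairs, total $O(n\max_v|x_v|^2)$. The random transposition walk has spectral gap $2/n$ (Diaconis & Shahshahani, 1981). So the Poincaré inequality gives $\operatorname{Var}\Phi=O(\max_v|x_v|^2)\to0$.

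To compute the mean, write $\Phi=\sum_ux_uh_u$, where $u$ runs over the original labels of layer $\ell_0$ and $h_u$ is a bounded sum over walks from $u$. Explore these walks, revealing the labels of a node in the other layers when it is first reached. Outside an event of probability $O(1/n)$, these labels can be taken independent, uniform, and far in their layer from the nodes already explored. The walks then live in a tree of copies of the layers, in which each node belongs to one copy of each layer. Define the depth of a node as the number of copies crossed from $u$. Each of the first $j$ steps increases the depth by one.

In case (a), the value of $h_u$ in this tree does not involve the label $u$. Hence $\mathbb Eh_u$ is independent of $u$ up to $O(1/n)$. Since $\sum_ux_u=0$ and $\sum_u|x_u|\le\sqrt n$, we get $\mathbb E\Phi\to0$.

In case (b), assume by symmetry that $\sigma'$ is not longer than $\sigma$. The step $M$ cannot decrease the depth, and each later step decreases it by at most one. So a walk can return to $u$ only at its last step, by using a diagonal entry of $M$ and retracing its path. This requires $\sigma'=\sigma$. By independence of the labels, such walks contribute $x_u\kappa_\sigma\operatorname{tr}(M)/n$ to the mean of $h_u$. The other walks do not involve the label $u$ and are handled as in (a). ∎

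The next lemma applies to general sparse symmetric matrices $K_\ell$, with $K$ defined by (4).

**Lemma 4.** *Let $k_1,\dots,k_m\ge0$ be constants with $\sum_\ell k_\ell/(1+k_\ell)<1$. Suppose that for every $\delta>0$ the $F_\ell$ can be chosen so that, for large $n$,*
$$\kappa_\ell\le k_\ell,\qquad|K_\ell(I+F_\ell)-I|^2\le\delta^2n.$$
*Then there is a constant $c$, depending only on the $k_\ell$, with the following property. For every $\delta>0$ there is a random vector $y$ such that whp*
$$|y|\le c,\qquad|Ky-K_{\ell_0}x|\le\delta,$$
*and $w^T(y-x)\to0$ in probability for every vector $w$ of any layer with bounded norm.*

*Proof.* Give letter $\ell$ the weight $k_\ell/(1+k_\ell)$, sum over all finite sequences of letters, and group the runs of equal letters. This shows that
$$\sum_\sigma k_\sigma\le\Lambda:=\Big(1-\sum_\ell\frac{k_\ell}{1+k_\ell}\Big)^{-1}.$$
Let $y$ be the sum of $x_\sigma$ over the words of length at most $j$. Let $y_\ell$ be the part of this sum over words not ending with $\ell$, and $z_\ell$ the sum over words of length $j+1$ ending with $\ell$. Then
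$$y=1_{\{\ell=\ell_0\}}x+(I+F_\ell)y_\ell-z_\ell,\qquad\sum_\ell y_\ell=(m-1)y.$$
With $R_\ell=K_\ell(I+F_\ell)-I$, this gives
$$Ky-K_{\ell_0}x=\sum_\ell(R_\ell y_\ell-K_\ell z_\ell).$$
Apply Lemma 3(b) with $M=I$ and $M=R_\ell^TR_\ell$. Up to $o(1)$, we obtain $|y_\ell|^2\le\Lambda$ and $|R_\ell y_\ell|^2\le\delta^2\Lambda$, while $|z_\ell|^2$ is bounded by the tail of the series $\sum_\sigma k_\sigma$. Taking $\delta$ small and $j$ large proves the two bounds. The last claim follows from Lemma 3(a). ∎

We return to the matrices (3). Let $s_{\ell,j}$ be the upper limit, as $n\to\infty$, of the average number of nodes at distance $j$ from a node of $G_\ell$. Define
$$k_\ell(\tau)=\sum_{j\ge1}\frac{s_{\ell,j}}{(1+\tau)^j},\qquad\tau_c=\inf\Big\{\tau>0:\text{ all }k_\ell(\tau)<\infty\text{ and }\sum_\ell\frac{k_\ell(\tau)}{1+k_\ell(\tau)}<1\Big\}.$$
Let $N(\varepsilon)$ and $N_\ell(\varepsilon)$ be the numbers of regularized eigenvalues of $G$ and $G_\ell$ that exceed $1/\sqrt{1+\tau}+\varepsilon$.

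**Theorem 2.** *Assume that the girth of each layer tends to infinity. Fix $\tau,\varepsilon>0$ and an integer $k$. There is $\varepsilon'>0$ such that the following hold whp.*

*(i) No dimension is created: $N(\varepsilon)\le\sum_\ell N_\ell(\varepsilon')$.*

*(ii) If $\tau>\tau_c$, no dimension is lost: $N(\varepsilon')\ge\min\big(k,\sum_\ell N_\ell(\varepsilon)\big)$.*

*(iii) If $\tau>\tau_c$ and $x$ is a given unit regularized eigenvector of layer $\ell$ counted by $N_\ell(\varepsilon)$, then the span of the first $N(\varepsilon')$ regularized eigenvectors of $G$ contains a unit vector $x'$ with $x'^T(D_\ell+\tau I)x\ge\varepsilon'$.*

*Proof.* Since the degrees are bounded, the excess of the quotient (1) over $t$ and the quantity $-x^TKx/|x|^2$ agree up to bounded positive factors. It is therefore enough to count the negative eigenvalues of $QKQ$ and $QK_\ell Q$ that stay away from zero.

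(i) Fix $\delta>0$ and let $f(s)=\max(s,-\delta)+2\delta$. The matrix $\tilde K_\ell=f(QK_\ell Q)$ is positive definite and almost sparse. Approximate $1/f$ by a polynomial $P$. Up to $O(1/n)$, the entry $P(QK_\ell Q)_{vv}$ can be computed in a ball around $v$, which is a tree. On that tree, the matrix (3) is positive definite and its inverse has unit diagonal. Since $1/f(s)\le1/s$ for $s>0$, we get $\max_v(\tilde K_\ell^{-1})_{vv}\le1+o(1)$.

Let $x$ be a centered unit vector orthogonal to all eigenvectors of the $QK_\ell Q$ with eigenvalue below $-\delta$. Then $x^T\tilde K_\ell x=x^TK_\ell x+2\delta$. By Theorem 1 and (4), whp every such $x$ satisfies $x^TKx\ge-3m\delta$. The min-max principle gives (i).

(ii) We first check that a unit regularized eigenvector $x$ of layer $\ell$, with eigenvalue $\theta>t+\varepsilon$, is spread. Let
$$M=(D_\ell+\tau I)^{-1/2}A_\ell(D_\ell+\tau I)^{-1/2},\qquad\tilde x=(D_\ell+\tau I)^{1/2}x.$$
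The vector $A_\ell x-\theta(D_\ell+\tau I)x$ is constant and has bounded norm. So for fixed $j$, the entries of $M^j\tilde x-\theta^j\tilde x$ are $O(n^{-1/2})$. On a tree, $\|M\|\le t$, because trees are bipartite and the matrix (3) is positive definite. By the girth assumption, each row of $M^j$ thus has norm at most $t^j$ for large $n$. Hence $\limsup_n\max_v|x_v|=O((t/(t+\varepsilon))^j)$ for every $j$, as required.

Next, let $(F_\ell)_{uv}=t^{\operatorname{dist}(u,v)}$ if this distance in $G_\ell$ is between 1 and $R$, and 0 otherwise. Then $\kappa_\ell\le k_\ell(\tau)+o(1)$. The entries of $K_\ell(I+F_\ell)-I$ vanish except at distances $R$ and $R+1$, where they are $O(t^R)$. Since $t^{2R}s_{\ell,R}\to0$, Lemma 4 applies with constants slightly larger than $k_\ell(\tau)$.

Choose $\min(k,\sum_\ell N_\ell(\varepsilon))$ of the counted unit eigenvectors $x_i$, with $x_i$ in layer $\ell_i$, orthogonal for $D_\ell+\tau I$ within each layer. Let $y_i$ be the vectors of Lemma 4. Centering them changes them by $o(1)$, so we assume that they are centered. Then
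$$y_i^TKy_j=x_i^TK_{\ell_j}x_j+O(\delta)+o(1).$$
The first term on the right is at most $-\varepsilon$ if $i=j$. Otherwise, it is zero within a layer, and $o(1)$ across layers by Lemma 3(a). For small $\delta$, the $y_i$ are thus linearly independent. Since their norms are bounded, $y^TKy/|y|^2$ is below a negative constant on their span. This proves (ii).

(iii) Let $y$ be the centered vector associated with $x$. Decompose it along the regularized eigenvectors of $G$ as $y'+y''$, where $y'$ collects the first $N(\varepsilon')$ of them. Both parts have bounded norm, $y'^TKy''=0$, and $y''^TKy''\ge-O(\varepsilon')$. For small $\delta$ and $\varepsilon'$, we get
$$y'^TK_\ell x=y'^TKy+O(\delta)\le y^TKy+O(\delta+\varepsilon')\le-\varepsilon/2.$$
Since $y'$ is centered, the left side equals $\tau^{-1}(1-\theta/t)\,y'^T(D_\ell+\tau I)x$. Take $x'=y'/|y'|$, decreasing $\varepsilon'$ if necessary. ∎

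If the noise layers are forests, such as matchings, stars or paths, their counts $N_\ell$ are zero. For $\tau>\tau_c$, the dimensions of the embedding above the level $t$ then all come from the signal, and each of its leading dimensions above that level is retained.

For regular layers of total degree $d$, one finds $\tau_c=d-2$. If $s_{\ell,j}=d_\ell^j$, as in the limit of Poisson degrees, one finds $\tau_c=d-1$. This supports the common choice of the average degree for $\tau$, without assuming a block model. Section 5.1 shows that $\tau_c$ cannot be lowered in general.

## 4 Graphs with Short Cycles

We now drop the girth assumption. A layer is *locally homogeneous* if there is a probability measure $\mu_\ell$ such that, for every fixed $j$,
$$\max_v\Big|(A_\ell^j)_{vv}-\int s^j\,d\mu_\ell(s)\Big|\to0.$$
Such a layer is regular for large $n$, so regularization only rescales the eigenvalues. Examples are tori, unions of equal cliques, regular graphs of large girth and, along a subsequence, all vertex-transitive graphs. Nothing is assumed about the clusters of the layer or the number of its outlying eigenvalues.

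Let $\mu=\mu_1\boxplus\dots\boxplus\mu_m$ be the free additive convolution. Denote by $\rho,\rho_\ell$ the maxima of the supports of $\mu,\mu_\ell$, and by $g,g_\ell$ their Cauchy transforms, so that $g(z)=\int(z-s)^{-1}d\mu(s)$. By subordination (Biane, 1998), there are analytic self-maps $\omega_\ell$ of the upper half-plane, with $\omega_\ell(z)\sim z$ at infinity, such that
$$g_\ell(\omega_\ell(z))=g(z),\qquad\sum_\ell\omega_\ell(z)=z+\frac{m-1}{g(z)}. \tag{5}$$
As recalled in the appendix, $\omega_\ell$ extends to an increasing bijection from $(\rho,\infty)$ onto an interval $(\theta_\ell,\infty)$, with $\theta_\ell\ge\rho_\ell$. Define
$$\varphi_\ell(\theta)=\begin{cases}\omega_\ell^{-1}(\theta)&\text{if }\theta>\theta_\ell,\\ \rho&\text{otherwise.}\end{cases}$$
Below, all eigenvalues and eigenvectors are taken on centered vectors. The next result shows that the law found by Belinschi et al. (2017) for Haar unitary matrices holds for permutations. The proofs of this section are in the appendix.

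**Theorem 3.** *Assume that the layers are locally homogeneous. The following hold in probability.*

*(i) For every fixed $k$, the $k$-th largest eigenvalue of $A$ differs by $o(1)$ from the $k$-th largest of the numbers $\varphi_\ell(\theta)$, where $\ell$ runs over the layers and $\theta$ over the eigenvalues of $A_\ell$, with multiplicity.*

*(ii) Let $x$ be a unit eigenvector of layer $\ell$ whose eigenvalue tends to $\theta>\theta_\ell$. For every small $\varepsilon>0$, the squared norm of its projection on the eigenvectors of $A$ with eigenvalue within $\varepsilon$ of $\varphi_\ell(\theta)$ tends to $\varphi_\ell'(\theta)>0$.*

*(iii) If instead $\rho_\ell<\theta<\theta_\ell$, then $x$ is asymptotically orthogonal to the embedding of $G$ in any fixed dimension.*

Theorem 1 also controls polynomials of higher degree. A sequence of actions of a group $\Gamma$ on $n$ points *converges strongly* if, for every element of the group algebra, its norm on centered vectors tends to its norm on $\ell^2(\Gamma)$.

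**Theorem 4.** *Let $\Gamma_1,\dots,\Gamma_m$ be finitely generated groups with strongly convergent actions on $n$ points. Assume that each non-identity element has no fixed point for $n$ large enough. After independent uniform relabellings, the resulting action of the free product $\Gamma_1*\dots*\Gamma_m$ converges strongly in probability.*

## 5 Examples

In both examples, the noise consists of $s\ge1$ independent perfect matchings.

### 5.1 Signal of large girth

Let the signal be any $d_1$-regular graph whose girth tends to infinity, with $d_1\ge3$, and let $d=d_1+s$. Then $\mu_1$ and $\mu$ are the spectral measures of regular trees, and $\rho=2\sqrt{d-1}$. For $\zeta>\sqrt{d-1}$,
$$g_1\Big(\zeta+\frac{d_1-1}\zeta\Big)=g\Big(\zeta+\frac{d-1}\zeta\Big)=\frac1{\zeta-1/\zeta}.$$
Write an outlying eigenvalue of the signal as $\zeta+(d_1-1)/\zeta$, with $\zeta>\sqrt{d_1-1}$. By Theorem 3, it produces an outlier of $G$ if and only if $\zeta^2>d-1$. That outlier lies at $\zeta+(d-1)/\zeta$, and the squared overlap is
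$$\frac{\zeta^2-d+1}{\zeta^2-d_1+1}.$$
This is a Kesten–Stigum threshold for a deterministic signal. For instance, two disjoint 4-regular blocks have $\zeta=3$. Under two matchings, the eigenvalue moves from $4$ to $14/3$ and the squared overlap is $2/3$. Under seven matchings, the vector separating the blocks is lost.

The example also shows that $\tau_c=d-2$ is sharp. If $d_1-2\le\tau<d-2$, an eigenvalue with $1+\tau<\zeta^2<d-1$ is counted by $N_1(\varepsilon)$ for small $\varepsilon$, but it produces no outlier.

### 5.2 Small worlds

Let the signal be locally homogeneous, with second eigenvalue tending to $\theta$. The second eigenvalue of $G$ then tends to
$$\inf_{\omega>\theta}\Big(\omega+s\,\frac{\sqrt{1+4g_1(\omega)^2}-1}{2g_1(\omega)}\Big).$$
Indeed, each value of this expression is an upper bound, by the argument of Appendix A with $g=g_1(\omega)$. By (5), the expression equals $z$ at $\omega=\omega_1(z)$, so the infimum reaches the limit $\varphi_1(\theta)$ of Theorem 3.

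For the two-dimensional torus with one random matching, the limit is about $4.47$. For the empty signal and $s\ge3$, it is $2\sqrt{s-1}$, which is the theorem of Friedman (2008) for unions of matchings.

## 6 Conclusion and Perspectives

The robustness of regularized spectral embedding can be explained without a block model. The regularized matrix is additive over the layers and admissible on every tree, and random superposition preserves the positivity of admissible matrices on centered vectors. The same inequality gives the exact effect of noise on every locally homogeneous graph.

Two questions remain open. For irregular graphs with many short cycles, Theorem 1 gives bounds but we do not determine the exact eigenvalues. For unbounded degrees, we have only Proposition 1, which deletes $O(n^{11/12})$ nodes on average.

# Appendix

Both proofs use the following observation. Take a product of sparse matrices with zero diagonal, in which consecutive factors belong to different layers. By the exploration of Lemma 3, each diagonal entry of the product is non-zero with probability $O(1/n)$. So its normalized trace tends to 0 in probability.

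## A Locally Homogeneous Graphs

We first extend $\omega_\ell$ to real arguments. By (5), the sum of the $\omega_\ell$ is analytic and real on $(\rho,\infty)$. The measures in their Nevanlinna representations are positive, so each of them vanishes on this interval. Thus $\omega_\ell$ extends analytically there, with real values and $\omega_\ell'\ge1$. The identity $g_\ell=g\circ\omega_\ell^{-1}$ then extends $g_\ell$ with real values to $(\theta_\ell,\infty)$, which gives $\theta_\ell\ge\rho_\ell$.

*Proof of Theorem 3.* By passing to subsequences, we may assume that the $k$ largest eigenvalues of each layer converge. Let $z_k\ge\rho$ be the $k$-th largest of the images of these limits under the continuous maps $\varphi_\ell$.

*Upper bound.* Let $z>z_k$, and write $g=g(z)$ and $\omega_\ell=\omega_\ell(z)$. For small $\delta>0$, we have $\omega_\ell-\delta>\rho_\ell$, and fewer than $k$ eigenvalues in total exceed their respective levels $\omega_\ell-\delta$. Define, on the whole space,
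$$K_\ell=g\,\big(\omega_\ell I-\min(A_\ell,\omega_\ell-\delta)\big).$$
This matrix is positive definite and almost sparse. By local homogeneity and polynomial approximation, $(K_\ell^{-1})_{vv}\to g_\ell(\omega_\ell)/g=1$ uniformly in $v$.

Let $x$ be a centered unit vector orthogonal to the eigenvectors of the fewer than $k$ eigenvalues above. By Theorem 1 and (5), uniformly in $x$,
$$x^TAx\le\sum_\ell\omega_\ell-\frac{m-1}g+o(1)=z+o(1).$$
So the $k$-th eigenvalue of $A$ is at most $z_k+o(1)$.

*Spectral measures.* Let $x$ be a unit eigenvector of layer $\ell_0$ with eigenvalue tending to $\theta>\rho_{\ell_0}$. Choose a continuous $f\ge0$ that equals 1 near $\theta$ and vanishes on the support of $\mu_{\ell_0}$. Then $x_v^2\le f(A_{\ell_0})_{vv}\to0$ uniformly, so $x$ is spread.

For a large real $z$, now take $K_\ell=g(z)(\omega_\ell(z)I-A_\ell)$. By (5), the matrix (4) is $K=g(z)(zI-A)$. Each $K_\ell^{-1}$ is a convergent power series in $A_\ell$, and its diagonal tends uniformly to 1. Let $F_\ell$ be the off-diagonal part of a truncation of this series. Then $\kappa_\ell=O(z^{-2})$, and Lemma 4 applies. Since $K^{-1}$ is bounded, we obtain
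$$w^T(zI-A)^{-1}x=\frac{w^Tx}{\omega_{\ell_0}(z)-\theta}+o(1) \tag{6}$$
for every vector $w$ of any layer with bounded norm.

Taking $w=x$, the spectral measure of $A$ at $x$ converges to the measure with Cauchy transform $1/(\omega_{\ell_0}(z)-\theta)$. If $\theta>\theta_{\ell_0}$, its restriction to $(\rho,\infty)$ is a single atom at $\varphi_{\ell_0}(\theta)$, of mass $\varphi_{\ell_0}'(\theta)$. This proves (ii). If $\theta<\theta_{\ell_0}$, the transform is analytic and bounded on $(\rho,\infty)$, so the measure gives no mass to $[\rho,\infty)$.

*Lower bound.* By local homogeneity and the observation above, the layers are asymptotically free. So the empirical spectral measure of $A$ tends to $\mu$, and any fixed number of leading eigenvalues are at least $\rho-o(1)$. This proves (iii), and also (i) when $z_k=\rho$.

If $z_k>\rho$, take the $k$ corresponding unit eigenvectors $x_i$ of the layers, orthogonal within each layer. By (6) and Lemma 3(a), $x_i^Tf(A)x_j\to0$ for $i\ne j$ and every continuous $f$. Choose $f$ equal to 0 below $z_k-\varepsilon$ and to 1 above $z_k-\varepsilon/2$. The vectors $f(A)x_i$ are asymptotically orthogonal, and their norms are bounded below by (ii). So $A$ has at least $k$ eigenvalues above $z_k-\varepsilon$. ∎

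## B Free Products

*Proof of Theorem 4.* Let $\Gamma$ be the free product. By the observation above, each non-identity element of $\Gamma$ has $o(n)$ fixed points in probability. Normalized traces therefore converge to the trace of the regular representation. Since this trace is faithful, the lower bound on norms follows.

For the upper bound, we use the linearization theorem of Pisier (1996). For unitary generators $U_i$, it states that convergence of the norms of $a_0\otimes I+\sum_ia_i\otimes U_i$, for all matrices $a_i$ of any fixed size, implies convergence of the norms of all polynomials. Countably many choices of coefficients suffice, so this also holds in probability.

By self-adjoint dilation and separation of real and imaginary parts, it is enough to bound the top eigenvalue of $X=X_1+\dots+X_m$. Here $X_\ell$ is a symmetric element of the group algebra of $\Gamma_\ell$, with real $q\times q$ coefficients.

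Let $z$ exceed the spectrum of $X$ on $\ell^2(\Gamma;\mathbb R^q)$. We use the standard resolvent recursion on a free product (see Lehner, 1999, for free groups). In the Cayley graph, $m$ branches meet at the identity, one for each factor. Let $\Sigma_\ell$ be the diagonal block of $X_\ell$ plus the term produced by eliminating branch $\ell$ from $z-X$ by Schur complement. The diagonal block $g\succ0$ of $(z-X)^{-1}$ then satisfies $g^{-1}=z-\sum_\ell\Sigma_\ell$.

Eliminating instead all nodes outside $\Gamma_\ell$ leaves the operator $\Omega_\ell-X_\ell$ on $\ell^2(\Gamma_\ell;\mathbb R^q)$, where $\Omega_\ell=g^{-1}+\Sigma_\ell$. As a Schur complement of $z-X$, this operator is positive and invertible, and its inverse has diagonal block $g$. Moreover,
$$\sum_\ell\Omega_\ell=z+(m-1)g^{-1}.$$

Now let $X_\ell^{(n)}$ be the matrix of $X_\ell$ in the action on $n$ points, and set
$$K_\ell=g^{1/2}\big(\Omega_\ell-X_\ell^{(n)}+c\,(I-Q)\big)g^{1/2}$$
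for a large constant $c$. Strong convergence extends to matrix coefficients of fixed size. So the spectrum of $K_\ell$ eventually lies in a fixed compact subset of $(0,\infty)$. Since non-identity elements eventually have no fixed point, polynomial approximation gives $(K_\ell^{-1})_{vv}\to I$ uniformly in $v$.

On centered vectors, $\sum_\ell K_\ell-(m-1)I=g^{1/2}(z-X^{(n)})g^{1/2}$. Theorem 1 therefore shows that the top eigenvalue of $X^{(n)}$ on these vectors is at most $z+o(1)$ in probability. ∎
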